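# Oracle optimality of iterated hierarchical sieve posteriors beyond conjugacy: circular density deconvolution under L²-loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse Gaussian sequence space model, the iterated posteriors of a hierarchical sieve prior and their self-informative limit are known to be oracle optimal. We extend this result to circular density deconvolution, with the exact, non-conjugate likelihood. For mildly ill-posed noise and a positive observed density, the posterior contracts at exactly the oracle rate. There is no logarithmic loss, no smoothness is assumed, and the result is uniform in the number of iterations. Every penalty constant above 1 works, while below 1 the limit is inconsistent. If the observed density vanishes on an arc, all iterated posteriors can miss the oracle rate by a power of the sample size. Replacing half of the data by uniform noise then restores optimality.

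## List of notations

- The circle is $[0,1[$, and $\|\cdot\|$ is its $L^2$ norm.
- $e_j(x)=e^{2\pi ijx}$, $[u]_j=\int u\bar e_j$ and $T_mu=\sum_{|j|\le m}[u]_je_j$.
- $H_m$ is the $2m$-dimensional space of real trigonometric polynomials with degree at most $m$ and mean zero. For any orthonormal basis $(u_i)$ of $H_m$ and any $h\in H_m$,
$$\sum_iu_i^2\equiv2m,\qquad \|h\|_\infty\le\sqrt{2m}\,\|h\|.\tag{1}$$
- For an i.i.d. sample, $P$ is the law, $P_n$ the empirical measure and $\nu_n=\sqrt n(P_n-P)$.
- $c$ and $C$ are positive constants which may change from line to line. They never depend on $n$ or on the iteration parameter $\eta$.

## 1 Introduction

### 1.1 Examples of inverse problems

Let $f^\circ\in L^2$ be an unknown density, $g$ a known noise density and $p^\circ=g*f^\circ$. We consider two models.

- **Inverse Gaussian sequence space.** We observe $dY=p^\circ dx+n^{-1/2}dW$, or equivalently its Fourier coefficients. The log-likelihood is $\ell(p)=n\int p\,dY-n\|p\|^2/2$.
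- **Circular density deconvolution.** We observe $Y_1,\dots,Y_n$, i.i.d. with density $p^\circ$. The log-likelihood is $\ell(p)=\sum_i\log p(Y_i)$.

Put $\lambda_j=[g]_j$ and $\Lambda_j=|\lambda_j|^{-2}$. The squared bias, the variance factor and the oracle rate are
$$\mathfrak b_m=\sum_{|j|>m}|[f^\circ]_j|^2,\qquad V_m=\sum_{0<|j|\le m}\Lambda_j,\qquad \Phi_n^\circ=\min_{m\ge1}\,(\mathfrak b_m\vee V_m/n).$$

**Assumption 1.1 (Mild ill-posedness).** We have $g\in L^2$, no $\lambda_j$ vanishes, and $\Lambda_j\le C_\Lambda\Lambda_k$ whenever $1\le j\le2k$.

This assumption is in force throughout. It holds if $|\lambda_j|\asymp|j|^{-a}$ with $a>1/2$. With $q=\log_2C_\Lambda$, it gives
$$V_m\asymp m\Lambda_m,\qquad \max_{1\le j\le k}\Lambda_j\le C(1+k/m)^q\Lambda_m,\qquad V_m/m^2\to\infty.\tag{2}$$
The last relation holds because $m/\Lambda_m\le C\sum_{j\ge m/2}|\lambda_j|^2\to0$.

### 1.2 Existing central results

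The hierarchical prior studied here is due to Johannes, Simoni and Schenk (2015), and self-informative limits to Bunke and Johannes (2005). Loizeau (n.d., Corollaries 2.4.3–2.4.4, Theorems 2.4.1–2.4.4) states the oracle and minimax optimality of the iterated posteriors and of their limit. Those results concern the Gaussian model and require the oracle dimension to grow at least logarithmically. That thesis reports that its methods do not apply directly to circular deconvolution. Belitser (2017) obtains oracle contraction in the Gaussian model without a growth condition, for an empirical Bayes posterior.

In circular deconvolution, adaptive minimax rates are known for orthogonal series estimators (Johannes and Schwarz, 2013). Johannes and Loizeau (2021) aggregate such estimators with weights modelled on the Gaussian posterior. Their procedure does not use the likelihood, and for very smooth $f^\circ$ their bound exceeds the oracle rate by a power of $\log n$ (their Illustration 2.6).

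For posteriors in density deconvolution with ordinary smooth noise, the adaptive $L^2$ rates we know of concern smoothness classes and carry logarithmic factors (Donnet et al., 2018, on the real line). The same is true of the rates of Giordano and Szabó (2027) for hierarchical sieve priors in non-conjugate inverse regression. Gao and Zhou (2016) remove the logarithm in direct problems. We know of no earlier exact oracle contraction result in density deconvolution.

### 1.3 Contribution and outline

Our main result is Theorem 5.1. In circular deconvolution with $p^\circ>0$, the $\eta$ times iterated posteriors $\Pi_\eta$ satisfy
$$\mathbb E\sup_{1\le\eta\le\infty}\int\|f-f^\circ\|^2\,d\Pi_\eta\le C\Phi_n^\circ .$$
Unless $f^\circ$ is a trigonometric polynomial, they also concentrate on a shell $\Phi_n^\circ/K\le\|f-f^\circ\|^2\le K\Phi_n^\circ$.

Section 2 defines the prior. Section 3 gives two proof strategies that need no conjugacy. Section 4 checks that they recover the Gaussian theory, for which we claim no novelty. Section 5 treats deconvolution, including an unknown noise density. Section 6 shows that the hypotheses on positivity and on the penalty cannot be dropped. Supersmooth noise is not treated.

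## 2 Iterated hierarchical sieve prior

Let $\mathcal P_m=1+H_m$ in the Gaussian model, and $\mathcal P_m=\{p\in1+H_m:p\ge0\}$ in deconvolution. Each $p\in\mathcal P_m$ equals $g*f$ for a unique $f=f_p\in1+H_m$. Let
$$G_n^\circ=\max\{m:V_m\le n\},$$
which is $o(\sqrt n)$ by (2).

Fix a penalty constant $\kappa>0$ and a prior precision $\tau\in\{0,1\}$. For $\tau=1$ we take $G=G_n^\circ$. The flat choice $\tau=0$ is used only in deconvolution, with any $G=G_n$ such that $G_n^\circ\le G_n=o(\sqrt n)$. In both cases $\tau V_G\le n$.

For $1\le\eta<\infty$, $1\le m\le G$ and $p\in\mathcal P_m$, the prior and the iterated posterior of $(M,p)$ are
$$\pi_\eta(m,dp)\propto e^{-\kappa\eta m}\prod_{j=1}^m\frac{n\eta+\tau\Lambda_j}{2\pi}\;e^{-\tau\|f_p-1\|^2/2}\,dp,\qquad \Pi_\eta\propto e^{\eta\ell(p)}\pi_\eta.\tag{3}$$
Here $dp$ is the Lebesgue measure defined by $\|\cdot\|$.

For $\tau=1$, this amounts to drawing $M$ with weights $e^{-\kappa\eta m}\prod_{j\le m}(1+n\eta|\lambda_j|^2)$, drawing $f-1$ standard Gaussian in $H_M$, and conditioning the pair on $g*f\in\mathcal P_M$. With $\kappa=3$, these are the weights that produce the posterior displayed in Loizeau (n.d., Section 2.4.2). Our cut-off $G$ is smaller, and frequencies enter in pairs. The draw $f$ need not be nonnegative; Corollary 5.2 treats a prior for which it is.

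As $\eta\to\infty$, every weak limit point of $\Pi_\eta$ is carried by the maximisers of $\ell(p)-\kappa m$. In deconvolution this follows from Laplace's principle. Indeed, each $\mathcal P_m$ is a compact convex body, $\ell$ is continuous with values in $[-\infty,\infty[$, and the unnormalised prior density is $e^{-\kappa\eta m+O(\log\eta)}$. In the Gaussian model it is explicit.

We let $\Pi_\infty$ be any measurable choice of a probability on these maximisers, for instance the point mass at a penalised maximum likelihood estimator. Write
$$\overline\Pi(A)=\sup_{1\le\eta\le\infty}\Pi_\eta(A).$$

**Definition 2.1 (Oracle optimality).** We consider the following properties.

- **(O1)** $\mathbb E\,\overline\Pi\big(\|f-f^\circ\|^2>C(\Phi_n^\circ+V_x/n)\big)\le Ce^{-x}$ for all integers $1\le x\le n^{1/3}$.
- **(O2)** $\mathbb E\sup_{1\le\eta\le\infty}\int\|f-f^\circ\|^2d\Pi_\eta\le C\Phi_n^\circ$.
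- **(O3)** $\mathbb E\,\overline\Pi\big(\|f-f^\circ\|^2\notin[\Phi_n^\circ/K,\,K\Phi_n^\circ]\big)\to0$.

By Jensen's inequality, (O2) bounds the risk of every posterior mean and of the self-informative limit, even when $\eta$ is chosen from the data.

## 3 Proof strategies for contraction rates

Both strategies are deterministic. The first bounds the dimension and the error in $p$, and then passes to $f$. Such a passage from the direct to the inverse problem is used by Knapik and Salomond (2018) and by Giordano and Szabó (2027). The second strategy gives lower bounds.

### 3.1 A concavity based method for upper bounds

We combine quadratic bracketing of the likelihood (Spokoiny, 2012) with the concavity argument of Hjort and Pollard (2011). An error of a small multiple of the dimension in each log marginal likelihood turns out to be harmless.

Let $\kappa>1$. Fix $\delta\in\,]0,1/4]$ such that
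$$\alpha+\log\alpha+\delta\le\kappa,\qquad\text{where }\alpha=\frac{1+\delta}{1-2\delta}.$$
Let $m\le G$ and $p_*\in\mathcal P_m$ with $\ell(p_*)$ finite. For $h\in H_G$ put
$$L(h)=\ell(p_*+h/\sqrt n)-\ell(p_*),$$
with value $-\infty$ if $p_*+h/\sqrt n\notin\mathcal P_G$. This function is concave.

Let $\|\cdot\|_*$ be a Euclidean norm on $H_G$ with $B^{-1}\|h\|\le\|h\|_*\le B\|h\|$. Let $I_k$ be its Gram matrix in an $L^2$-orthonormal basis of $H_k$. For a linear form $S$, let $|S|_k$ be its norm on $(H_k,\|\cdot\|_*)$.

**Lemma 3.1 (Localisation of all iterated posteriors).** There are $D$ and $C$, depending only on $\kappa,\delta,B$, with the following property. Let $s\ge m+\|f_{p_*}\|^2$ and $\rho^2=D(G+s)$. Suppose that

- (a) $\big|L(h)-S(h)+\|h\|_*^2/2\big|\le\delta\|h\|_*^2/2$ whenever $\|h\|_*\le\rho$;
- (b) $|S|_k^2\le2(1+\delta)k+s$ for all $k\le G$;
- (c) $\det I_k\ge(1+\delta)^{-2k}$ for all $k\le G$.

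Then $\overline\Pi(M+n\|p-p_*\|^2>Cs)\le e^{-s}$.

**Proof.** Let $\eta<\infty$ and substitute $h=\sqrt n(p-p_*)$. In model $k$, $h$ lies in an affine subspace of $H_{k\vee m}$ parallel to $H_k$. Its unnormalised posterior density is
$$w\,(\eta/2\pi)^ke^{\eta(L(h)-\kappa k)},\qquad w=e^{-\tau\|f-1\|^2/2}\prod_{j=1}^k\Big(1+\frac{\tau\Lambda_j}{n\eta}\Big)\le e^{1/2}<2.$$

*Total mass.* Consider the ball $\|h\|\le\sqrt m/B$ in model $m$. Its volume is $(\pi m/B^2)^m/m!\ge(\pi/B^2)^m$. On it, (a) and (b) give $L\ge-4s$. Also $\tau\|f-f_{p_*}\|^2\le\tau V_Gm/n\le m$, so $w\ge e^{-s}$. The total mass is therefore at least $e^{-C_1\eta s}$, with $C_1=5+\kappa+\log(2B^2)$.

*The region $\|h\|_*\le\rho$.* By (a),
$$L(h)+\delta\|h\|_*^2/2\le Q(h):=S(h)-(1-2\delta)\|h\|_*^2/2.$$
By (b), the maximum of $Q$ on $H_{k\vee m}$ is at most $\alpha k+4s$. Gaussian integration over the affine subspace and (c) give
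$$(\eta/2\pi)^k\int e^{\eta Q}\le\alpha^ke^{\eta(\alpha k+4s)}\le e^{\eta((\kappa-\delta)k+4s)}.$$
Hence the part of this region where $M+\|h\|_*^2>t$ has mass at most
$$2\sum_{k\ge1}e^{\eta(4s-\delta k-\delta(t-k)/2)}\le(4/\delta)\,e^{\eta(4s-\delta t/2)}.$$

*The region $\|h\|_*>\rho$.* If $D\ge256$, then $|S|_G\le\rho/8$. So $L\le-\rho^2/4$ on the sphere $\|h\|_*=\rho$. Concavity and $L(0)=0$ yield
$$L(h)\le-\rho\|h\|_*/4\qquad\text{for }\|h\|_*\ge\rho.\tag{4}$$
For $b>0$ we have $\int_{\mathbb R^{2k}}e^{-b|y|}dy=\pi^k(2k)!/(k!\,b^{2k})\le(2\pi k/b^2)^k$. The integral over a parallel affine subspace is no larger. Taking $b=\eta\rho/8$, the mass of this region is at most
$$2e^{-\eta\rho^2/8}\sum_{k=1}^G\Big(\frac{64(1+\delta)k}{\eta\rho^2}\Big)^k\le2e^{-\eta\rho^2/8}.$$
Divide both bounds by the total mass, and take $D$ and $t/s$ large. This proves the claim for finite $\eta$.

*The case $\eta=\infty$.* A maximiser $(k,h)$ satisfies $L(h)-\kappa k\ge-\kappa s$. For $D$ large, (4) forces $\|h\|_*\le\rho$. There we have $L(h)-\kappa k\le4s-\delta k-\delta\|h\|_*^2/2$. Thus $k+\|h\|_*^2\le Cs$. □

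Now suppose that $\|f^\circ\|\le R$. We apply Lemma 3.1 with
$$m=m_n=\min\{k\ge1:\mathfrak b_k\le R^2V_{k+1}/n\},\qquad p_*=T_mp^\circ,\qquad r=p^\circ-p_*.$$

**Lemma 3.2 (From the direct to the inverse problem).** For $n\ge V_1$ we have
$$m\le G_n^\circ,\qquad V_m/n\le\Phi_n^\circ\le CV_m/n,\qquad\|r\|^2\le Cm/n.$$
Moreover:

1. If $M+n\|p-p_*\|^2\le C_0(m+x)$ for an integer $x\ge1$, then $\|f-f^\circ\|^2\le C(\Phi_n^\circ+V_x/n)$.
2. If $\|f-f^\circ\|^2\le V_m/n$, then $M\ge m$.
3. If $f^\circ$ is not a trigonometric polynomial, then $m_n\to\infty$ and $V_{m_n}/n\to0$.

**Proof.** Since $V_{G_n^\circ+1}>n$ and $\mathfrak b_k\le R^2$, we have $m\le G_n^\circ$. By (2), $\mathfrak b_m\le CV_m/n$. For $1\le k<m$, minimality gives $\mathfrak b_k\ge\mathfrak b_{m-1}>V_m/n$. This proves the bounds on $\Phi_n^\circ$. It also proves item 2, because $\|f-f^\circ\|^2\ge\mathfrak b_M$.

Next, $\|r\|^2\le C_\Lambda\mathfrak b_m/\Lambda_m\le Cm/n$. Item 1 follows from (2):
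$$\|f-f^\circ\|^2\le2\mathfrak b_m+2\max_{j\le M\vee m}\Lambda_j\,\|p-p_*\|^2\le CV_{m\vee x}/n.$$
In item 3, every $\mathfrak b_k$ is positive, so $m_n\to\infty$. Finally $\mathfrak b_k\to0$ gives $\Phi_n^\circ\to0$. □

### 3.2 A translation based method for lower bounds

The spread of the posterior vanishes as $\eta\to\infty$, so it cannot give a lower bound that is uniform in $\eta$. We show instead that a single translation increases the likelihood on a whole neighbourhood of the truth.

**Lemma 3.3 (Translation).** Let $v\in H_k$ satisfy $\sum_j\Lambda_j|[v]_j|^2\le1$. Let $0\le t\le n^{-2}$ and $\Psi p=(1-t)(p+v)+t$. Let $A\subset\{M\ge k,\ \|f\|\le C_0\}$ and $y>0$. Suppose that $\Psi p\in\mathcal P_M$ and $\ell(\Psi p)\ge\ell(p)+y$ for all $(M,p)\in A$. Then $\overline\Pi(A)\le Ce^{-y}$.

**Proof.** In each model, $\Psi$ is injective with Jacobian $(1-t)^{2M}\ge c$. The norm $\|f_{\Psi p}\|$ is bounded on $A$. So the prior density at $\Psi p$ is at least $c$ times the one at $p$, and $1\ge\Pi_\eta(\Psi A)\ge ce^{\eta y}\Pi_\eta(A)$. Finally, $A$ contains no maximiser, so $\Pi_\infty(A)=0$. □

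## 4 First application example: the inverse Gaussian sequence space model

**Proposition 4.1 (Gaussian model).** Let $\kappa>1$. Then (O1) and (O2) hold uniformly over $\|f^\circ\|\le R$. If $f^\circ$ is not a trigonometric polynomial, (O3) holds as well.

**Proof.** Take $\|\cdot\|_*=\|\cdot\|$ and $S(h)=W(h)+\sqrt n\int rh$, where $W(h)=\int h\,dW$. Conditions (a) and (c) are immediate.

Fix a small $\varepsilon>0$. By Gaussian concentration, with probability at least $1-Ce^{-x}$,
$$|S|_k\le\sqrt{2k}+\sqrt{2(x+\varepsilon k)}+C\sqrt m\quad\text{for all }k.$$
This gives (b) with $s=C(m+x)$. Lemmas 3.1 and 3.2 yield (O1) for every integer $x\ge1$. Integrating gives (O2), and $x=m_n$ gives the upper half of (O3).

For the lower half, let $k=m_n$. With probability tending to one, there is $v\in H_k$ orthogonal to $H_{\lfloor k/2\rfloor}$ with $\|v\|=\frac12\sqrt{k/n}$ and $W(v)\ge\frac34\sqrt k\|v\|$. If $\|f-f^\circ\|^2\le\beta V_k/n$, then
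$$\ell(p+v)-\ell(p)=\sqrt nW(v)-n\!\int\! v(p-p^\circ)-n\|v\|^2/2\ge k/4-C\sqrt\beta\,k.$$
Take $\beta$ small, and apply item 2 of Lemma 3.2 and Lemma 3.3 with $t=0$. □

This proof uses neither $g\in L^2$ nor $f^\circ\ge0$.

## 5 Second application example: the circular density deconvolution model

For $R\ge1$ let
$$\mathcal F(R)=\{f^\circ\text{ a density}:\ \|f^\circ\|\le R,\ g*f^\circ\ge1/R\}.$$
The density $p^\circ$ is continuous and bounded by $\|g\|\|f^\circ\|$. So if $g>0$ almost everywhere, as for wrapped Laplace noise, every square integrable density belongs to some $\mathcal F(R)$.

### 5.1 Contraction rate for the hierarchical prior

We use the inequality of Bousquet (2002) in the following form. Let $Z=\sup_{u\in\mathcal U}\nu_n(u)$, where $\mathcal U$ is a symmetric class, separable in supremum norm, with $\|u\|_\infty\le b$ and $Pu^2\le\sigma^2$. For $0<\varepsilon\le1$ and $x>0$,
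$$\mathbb P\big(Z>(1+\varepsilon)\mathbb EZ+\sigma\sqrt{2x}+C_\varepsilon bx/\sqrt n\big)\le e^{-x}.\tag{5}$$

**Lemma 5.1 (Upper bound).** Let $\kappa>1$. There are $C$ and $n_0$ such that, for $n\ge n_0$, $f^\circ\in\mathcal F(R)$ and $1\le x\le n^{1/3}$,
$$\mathbb E\,\overline\Pi\big(M+n\|p-p_*\|^2>C(m_n+x)\big)\le Ce^{-x}.$$

**Proof.** Put $N=G\vee n^{1/3}=o(\sqrt n)$. All $o(1)$ terms below are uniform in $f^\circ$ and $x$. For every $l$,
$$\|r\|_\infty\le\sqrt{2l}\,\|r\|+R\Big(\sum_{|j|>l}|\lambda_j|^2\Big)^{1/2}.$$
Since $\|r\|^2\le CG/n$, this gives $\|r\|_\infty=o(1)$. Thus $p^\circ/2\le p_*\le2p^\circ$ for large $n$, and $p_*\in\mathcal P_m$. Define
$$\|h\|_*^2=\int h^2p^\circ/p_*^2,\qquad S(h)=\sqrt nP_n(h/p_*)=\nu_n(h/p_*)+\sqrt n\int hr/p_*.$$
The last identity uses $\int h=0$. The constant $B$ depends only on $R$ and $\|g\|$.

*Condition (c).* Let $(u_i)$ be an $L^2$-orthonormal eigenbasis of $I_k$, with eigenvalues $\mu_i=\|u_i\|_*^2$. By Cauchy–Schwarz, $\mu_i^{-1}\le\int u_i^2p_*^2/p^\circ$. Hence, by (1) and $\int r=0$,
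$$\frac1{2k}\sum_i\mu_i^{-1}\le\int p_*^2/p^\circ=1+\int r^2/p^\circ=1+o(1).$$
The arithmetic–geometric mean inequality gives (c). This step is the reason why the penalty need not depend on $p^\circ$.

*Condition (b).* Let $Z_k=\sup\{\nu_n(h/p_*):h\in H_k,\|h\|_*\le1\}$. Expanding in a $\|\cdot\|_*$-orthonormal basis gives $\mathbb EZ_k^2\le2k$. Apply (5) with $\sigma=1$, $b=C\sqrt k$ and $x+\varepsilon k$ in place of $x$. The last term of (5) is at most $C(N/\sqrt n)\sqrt{x+\varepsilon k}$. By a union bound, with probability at least $1-Ce^{-x}$,
$$|S|_k\le Z_k+C\sqrt n\|r\|\le(1+\varepsilon)\sqrt{2k}+2\sqrt{x+\varepsilon k}+C\sqrt m\quad\text{for all }k\le G.$$
For $\varepsilon$ small in terms of $\delta$, this gives (b) with $s=C(m+x)\ge m+R^2$.

*Condition (a).* Let $Z'$ be the supremum of $\nu_n(u/p_*^2)$ over real trigonometric polynomials $u$ of degree at most $2G$ with $\|u\|\le1$. Here $\mathbb EZ'\le C\sqrt G$, $\sigma\le C$ and $b\le C\sqrt G$. By (5), $Z'\le C\sqrt N$ with probability at least $1-e^{-N}$. Since $\|h^2\|\le\sqrt{2G}\|h\|^2$, on this event
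$$\big|P_n(h^2/p_*^2)-\|h\|_*^2\big|\le C(N/\sqrt n)\|h\|_*^2\qquad\text{for all }h\in H_G.$$
Moreover $\rho^2\le CN$, so $\|h\|_*\le\rho$ implies $\|h/(\sqrt np_*)\|_\infty\le CN/\sqrt n=o(1)$. The bound $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$ now gives (a).

Lemma 3.1 concludes the proof. □

The next lemma also covers densities $p^\circ$ that vanish, as needed in Section 6.

**Lemma 5.2 (Lower bound).** Let $\kappa>0$ and fix a density $f^\circ\in L^2$. Let $k=k_n\to\infty$ with $V_k/n\to0$. Suppose that either $f^\circ\in\mathcal F(R)$ or $k\ge n^{1/6}$. Then there is $\beta>0$ such that $\mathbb E\,\overline\Pi(A_n)\to0$, where
$$A_n=\big\{M\ge k,\ \|f-f^\circ\|^2\le\beta V_k/n,\ P_n(p-p^\circ)^4\le\beta k/n\big\}.$$
In the first case, $\beta$ depends only on $g$ and $R$.

**Proof.** *Step 1: admissible directions.* We construct an arc $J$ on which $p^\circ\ge c$, and a subspace $E_0\subset H_k$ of dimension at least $4c_0k$, such that
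$$|v|\le n^{-2}\|v\|\quad\text{off }J,\qquad\text{for all }v\in E_0.\tag{6}$$
In the first case, take the whole circle and $E_0=H_k$.

In the second case, choose $J$ with $p^\circ\ge1/2$ on $J$. Choose a real $\chi\in C^\infty$ supported in $J$ and equal to 1 on an arc of length $1/j_0$, with $j_0$ an integer. Let $E_0$ consist of the products $v=w\,T_{\lfloor k/4\rfloor}\chi$, where $w$ is real and has frequencies in $\{j\in j_0\mathbb Z:k/2<|j|\le3k/4\}$. Since $w$ has period $1/j_0$, we have $\|v\|\ge\|w\|/(2\sqrt{j_0})$ for large $k$. Since $\|\chi-T_{\lfloor k/4\rfloor}\chi\|_\infty$ decays faster than any power of $k$, (6) follows from (1) and $k\ge n^{1/6}$.

Put $l=\lfloor c_0k\rfloor$ and
$$E=\Big\{v\in E_0:\ \int_Jv=0,\ \int_Jvh/p^\circ=0\text{ for all }h\in H_l\Big\}.$$
Its dimension $d$ is at least $c_0k$ for large $k$. On $E$, the norm $\|v\|_J=(\int_Jv^2/p^\circ)^{1/2}$ is uniformly equivalent to $\|v\|$.

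*Step 2: a direction with large score.* The form $v\mapsto\sqrt nP_n(1_Jv/p^\circ)$ on $E$ is centred, with variance $\|v\|_J^2$. Its squared norm is $Z^2=|n^{-1/2}\sum_i\zeta_i|^2$, where the $\zeta_i\in\mathbb R^d$ are i.i.d. and centred with identity covariance. By (1), $|\zeta_i|^2\le Ck$. Expanding the square gives
$$\mathbb EZ^2=d,\qquad\operatorname{Var}Z^2\le2d+Ckd/n.\tag{7}$$
Fix $0<\omega<1$. With probability tending to one, there is therefore $v\in E$ with
$$\|v\|_J=\omega\sqrt{k/n},\qquad nP_n(1_Jv/p^\circ)\ge c\omega k.$$
Also $|\nu_n(h^2)|\le\|h^2\|(\sum_{|j|\le2G}|\nu_ne_j|^2)^{1/2}=O_{\mathbb P}(G)\|h\|^2$, uniformly on $H_G$. So with probability tending to one,
$$P_nh^2\le C\|h\|^2\qquad\text{for all }h\in H_G.\tag{8}$$

*Step 3: the gain in likelihood.* Let $(M,p)\in A_n$ and $u=p-p^\circ=g*(f-f^\circ)$. Then $\|u\|_\infty\le\|g\|\|f-f^\circ\|=o(1)$ and $\|v\|_\infty\le Ck/\sqrt n=o(1)$. So $p$ and $p+v$ are bounded away from zero on $J$.

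Take $t=n^{-2}$ in Lemma 3.3. By (6), $\Psi p\ge(1-t)(p+1_Jv)\ge0$. Hence $\Psi p\in\mathcal P_M$ and
$$\ell(\Psi p)\ge\ell(p)+n\log(1-t)+nP_n(1_Jv/p)-CnP_nv^2.$$
By (8), $nP_nv^2\le C\omega^2k$. On $J$ we expand
$$\frac1p=\frac1{p^\circ}-\frac u{(p^\circ)^2}+\frac{u^2}{(p^\circ)^2p}.$$
The first term contributes at least $c\omega k$. By (8) and the definition of $A_n$, the third contributes in absolute value at most $Cn(P_nv^2\,P_nu^4)^{1/2}\le C\omega\sqrt\beta\,k$.

For the second term, write $P_n=P+\nu_n/\sqrt n$. We have $\|u-T_lu\|^2\le C\|f-f^\circ\|^2/\Lambda_l\le C\beta k/n$. The definition of $E$ then gives
$$n\big|P(1_Jvu/(p^\circ)^2)\big|=n\Big|\int_Jv(u-T_lu)/p^\circ\Big|\le C\omega\sqrt\beta\,k.$$
Expanding $v$ and $u$ in their absolutely convergent Fourier series gives
$$\big|\nu_n(1_Jvu/(p^\circ)^2)\big|\le\|v\|\,\|f-f^\circ\|\,U,\qquad U^2=\sum_{|i|\le k}\sum_{j\in\mathbb Z}|\lambda_j|^2\big|\nu_n(1_Je_{i+j}/(p^\circ)^2)\big|^2.$$
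Here $\mathbb EU^2\le Ck\|g\|^2$. Since $\|f-f^\circ\|=o(1)$, this part contributes $o_{\mathbb P}(k)$, uniformly on $A_n$.

Altogether, uniformly on $A_n$,
$$\ell(\Psi p)\ge\ell(p)+k\big(c\omega-C\omega^2-C\omega\sqrt\beta-o_{\mathbb P}(1)\big).$$
Choose $\omega$ and $\beta$ small. Since $\sum_j\Lambda_j|[v]_j|^2\le CV_k/n\to0$, Lemma 3.3 gives $\overline\Pi(A_n)\le Ce^{-ck}$ with probability tending to one. □

**Theorem 5.1 (Oracle optimality in circular deconvolution).** Suppose that Assumption 1.1 holds, and let $\kappa>1$ and $R\ge1$. There are constants $C$, $K$ and $n_0$, depending only on $g$, $\kappa$, $R$ and the sequence $(G_n)$, such that:

1. for all $n\ge n_0$ and all $f^\circ\in\mathcal F(R)$, the deviation bound (O1) holds, and
$$\mathbb E\sup_{1\le\eta\le\infty}\int\|f-f^\circ\|^2\,d\Pi_\eta\le C\Phi_n^\circ;$$
2. for every $f^\circ\in\mathcal F(R)$ that is not a trigonometric polynomial,
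$$\lim_{n\to\infty}\mathbb E\inf_{1\le\eta\le\infty}\Pi_\eta\big(K^{-1}\Phi_n^\circ\le\|f-f^\circ\|^2\le K\Phi_n^\circ\big)=1.$$

**Proof.** Property (O1) follows from Lemma 5.1 and item 1 of Lemma 3.2.

Every $p\in\mathcal P_G$ is a density, so $\|f-f^\circ\|^2\le4V_G+R^2\le n^C$. Integrating (O1) gives
$$\int_0^\infty\mathbb E\,\overline\Pi(\|f-f^\circ\|^2>y)\,dy\le C\Phi_n^\circ+\frac Cn\sum_{x\ge1}e^{-x}V_{x+1}+Cn^Ce^{-n^{1/3}}\le C\Phi_n^\circ.$$
The last step uses $V_x\le Cx^{q+1}$ and $\Phi_n^\circ\ge1/n$. This proves item 1.

For item 2, the upper bound is (O1) with $x=m_n\wedge\lfloor n^{1/3}\rfloor$. For the lower bound, let $m=m_n$ and take $\beta\le1$ from Lemma 5.2 with $k=m$. Consider the set
$$\big\{\|f-f^\circ\|^2\le\beta V_m/n,\ \ n\|p-p_*\|^2\le Cm\big\}.$$
By Lemma 5.1, the second condition fails with $\overline\Pi$-mass tending to zero in mean. On this set $M\ge m$, by Lemma 3.2. By (8) and $\mathbb EP_nr^2\le Cm/n$, we also have, uniformly on the set,
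$$P_n(p-p^\circ)^4\le2\|p-p^\circ\|_\infty^2\big(P_n(p-p_*)^2+P_nr^2\big)=o_{\mathbb P}(m/n).$$
So the set is contained in $A_n$ with probability tending to one. Lemma 5.2 and $\Phi_n^\circ\le CV_m/n$ finish the proof. □

The theorem covers the constant $\kappa=3$ of the Gaussian theory. With $\kappa=2$ and $\eta=\infty$, it covers Akaike's criterion.

### 5.2 Minimax rates and partially known operator

In this subsection $|\lambda_j|\asymp|j|^{-a}$ with $a>1/2$. For $\gamma>0$ and a fixed $R_0$, let $\mathcal W_\gamma$ be the set of densities with $\sum_j|j|^{2\gamma}|[f^\circ]_j|^2\le R_0$. Put $\Phi_n^\star=n^{-2\gamma/(2\gamma+2a+1)}$.

**Corollary 5.1 (Sobolev rates).** Let $\kappa>1$. Uniformly over $\mathcal W_\gamma\cap\mathcal F(R)$, the left side of (O2) is at most $C\Phi_n^\star$, and $\mathbb E\,\overline\Pi(\|f-f^\circ\|^2>C\Phi_n^\star)\to0$.

**Proof.** On $\mathcal W_\gamma$ we have $\Phi_n^\circ\le C\Phi_n^\star$. Apply (O2), and (O1) with $x=\lfloor\log n\rfloor$. □

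The uniform contraction holds with a fixed constant, whereas the uniform part of Theorem 2.4.4 of Loizeau (n.d.) has a diverging one.

**Corollary 5.2 (Prior supported on densities).** Let $\kappa>1$ and $\gamma>1/2$, and condition the prior (3) on $f\ge0$. Then (O1) and (O2) hold for large $n$, uniformly over $\{f^\circ\in\mathcal W_\gamma:f^\circ\ge1/R\}$.

**Proof.** Conditioning can only decrease the unnormalised masses that are bounded above in Lemma 3.1. It therefore suffices to check that $f\ge0$ on the ball used there for the total mass. This ball contains $p_*$, which also settles $\eta=\infty$.

Since $m_n\le Cn^{1/(2\gamma+2a+1)}$, on the ball we have $\|f-T_mf^\circ\|_\infty\le\sqrt{mV_m/n}\to0$. For every $l$, we also have $\|f^\circ-T_mf^\circ\|_\infty\le\sqrt{2l\mathfrak b_m}+Cl^{1/2-\gamma}$. So this norm tends to zero uniformly as well, and $f\ge0$ for large $n$. □

Now let $g$ be unknown, and suppose that we have an independent sample of size $n'$ from it. Let $\hat\lambda_j$ be its empirical Fourier coefficients. Take $\tau=0$ and $G=\lfloor\sqrt n/\log n\rfloor$, so that the posterior of $(M,p)$ does not involve $g$. With the thresholded inverse of Neumann (1997), put
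$$\hat\lambda_j^+=\hat\lambda_j^{-1}1\{|\hat\lambda_j|^2\ge1/n'\},\qquad\tilde f=\sum_j\hat\lambda_j^+[p]_je_j.$$

**Corollary 5.3 (Unknown noise density).** Let $\kappa>1$. For large $n$, all $n'\ge1$, all $\eta\in[1,\infty]$ and all $f^\circ\in\mathcal F(R)$,
$$\mathbb E\int\|\tilde f-f^\circ\|^2d\Pi_\eta\le C\Big(\Phi_n^\circ+\sum_{j\ne0}|[f^\circ]_j|^2\min(1,\Lambda_j/n')\Big).$$

**Proof.** Let $\Delta_j=|\hat\lambda_j-\lambda_j|$, so that $\mathbb E\Delta_j^2\le1/n'$ and $\mathbb E\Delta_j^4\le C/n'^2$. We have $|\hat\lambda_j^+\lambda_j|^2\le2+2n'\Delta_j^2$, which has mean at most 4.

Where $\hat\lambda_j^+\ne0$, we have $|\hat\lambda_j^+\lambda_j-1|^2\le\Lambda_j\Delta_j^2(2+2n'\Delta_j^2)$. Chebyshev's inequality gives $\mathbb P(\hat\lambda_j^+=0)\le4\Lambda_j/n'$. Hence $\mathbb E|\hat\lambda_j^+\lambda_j-1|^2\le C\min(1,\Lambda_j/n')$. Finally,
$$[\tilde f-f^\circ]_j=\hat\lambda_j^+\lambda_j[f-f^\circ]_j+(\hat\lambda_j^+\lambda_j-1)[f^\circ]_j.$$
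The independence of the two samples and (O2) give the claim. □

On $\mathcal W_\gamma$ this bound has order $\Phi_n^\star+n'^{-(\gamma\wedge a)/a}$. For $\gamma>1/2$, this is the minimax rate found by Johannes and Schwarz (2013).

## 6 On the necessity of the hypotheses

### 6.1 Positivity of the observed density

Near a zero of $p^\circ$, the likelihood is much more sensitive to approximation error than the $L^2$ loss is. It may then select a dimension that is far too large.

**Theorem 6.1 (Polynomial loss without positivity).** Let $g(x)\propto e^{-12x}1_{[0,1/4]}(x)$ and $f^\circ=g*g$. Then Assumption 1.1 holds and $\Phi_n^\circ\asymp n^{-1/2}$. However, for every $\kappa>0$ there is $c>0$ such that
$$\mathbb E\,\overline\Pi\big(\|f-f^\circ\|^2\le cn^{-2/5}\big)\to0.$$

**Proof.** For a constant $c_g>0$,
$$\lambda_j=c_g\,\frac{1-e^{-3}e^{-i\pi j/2}}{12+2\pi ij}.$$
Hence $V_m\asymp m^3$ and $\mathfrak b_m\asymp m^{-3}$. This gives $\Phi_n^\circ\asymp n^{-1/2}$ and $G_n^\circ\asymp n^{1/3}$. The density $p^\circ=g*g*g$ is supported in $[0,3/4]$, and its periodic extension satisfies $p^\circ(x)\le Cx^2$ for $|x|\le1/2$.

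Put $k=\lfloor n^{1/5}\rfloor$. We first show that $\overline\Pi(M<k)\to0$ in probability.

*Small models approximate badly.* Let $\varphi=\sum_{|j|<k}(1-|j|/k)\bar e_{2k+j}$. Its modulus is the Fejér kernel, so $|\varphi(x)|\le\min(k,1/(4kx^2))$ for $|x|\le1/2$. Thus $\int|\varphi|^2p^\circ\le C/k$.

We have $\int\varphi p=0$ for all $p\in\mathcal P_k$. On the other hand, $\operatorname{Re}(1-z)^3>4/5$ when $|z|=e^{-3}$. So $\operatorname{Re}(i^3\lambda_j^3)\ge cj^{-3}$ for large $j$, and $|\int\varphi p^\circ|\ge ck^{-2}$.

Let $d_H=\|\sqrt p-\sqrt{p^\circ}\|$. From $|p-p^\circ|\le(\sqrt p-\sqrt{p^\circ})^2+2\sqrt{p^\circ}\,|\sqrt p-\sqrt{p^\circ}|$ we get
$$ck^{-2}\le kd_H^2+Ck^{-1/2}d_H.$$
Therefore $nd_H^2\ge cnk^{-3}\ge cn^{2/5}$ throughout $\mathcal P_k$.

*Small models have small likelihood.* We use the bracketing argument of Wong and Shen (1995). Choose an $n^{-2}$-net of $\mathcal P_k$ in supremum norm, with at most $e^{Ck\log n}$ points. Each net point $\bar p\in\mathcal P_k$ satisfies
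$$\mathbb E\,e^{(\ell(\bar p+n^{-2})-\ell(p^\circ))/2}\le(1-d_H^2/2+1/n)^n\le e^{1-cn^{2/5}}.$$
By Markov's inequality and a union bound, $\sup_{\mathcal P_k}\ell\le\ell(p^\circ)-cn^{2/5}$ with probability tending to one.

The volume of $\mathcal P_j$ is at most $C^j$. So, after division by $e^{\eta\ell(p^\circ)}$, the unnormalised posterior mass of $\{M<k\}$ in (3) is at most
$$\exp\big(\eta(Ck\log n-cn^{2/5})\big).$$

*A large model does better.* Let $m=G_n^\circ$ and $\epsilon=\sum_{|j|>m}|\lambda_j|^3\asymp n^{-2/3}$. Consider the cube of side $n^{-2}$ in $1+H_m$ centred at $(T_mp^\circ+2\epsilon)/(1+2\epsilon)$. For large $n$, each $p$ in it satisfies $p\ge p^\circ/(1+2\epsilon)$ and $\|f_p\|\le C$. Thus $p\in\mathcal P_m$ and $\ell(p)\ge\ell(p^\circ)-Cn^{1/3}$.

With the same normalisation, the cube has mass at least $\exp(-C\eta n^{1/3}\log n)$. Since $1/3<2/5$, the posterior mass of $\{M<k\}$ tends to zero uniformly over finite $\eta$. The same likelihood bounds exclude maximisers with $M<k$.

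*Conclusion.* Let $\beta$ be given by Lemma 5.2, and note that $V_k/n\asymp n^{-2/5}$. If $\|f-f^\circ\|^2\le cn^{-2/5}$ with $c$ small, then $\|f-f^\circ\|^2\le\beta V_k/n$ and
$$P_n(p-p^\circ)^4\le\|g\|^4c^2n^{-4/5}\le\beta k/n.$$
So the event in the theorem is contained in $A_n\cup\{M<k\}$. □

**Corollary 6.1 (Repair by randomisation).** Let $g$ satisfy Assumption 1.1 and let $\kappa>1$. Independently for each $i$, with probability $1/2$, replace $Y_i$ by a uniform variable. Form the posterior from the new sample, with noise density $(1+g)/2$. Then the conclusions of Theorem 5.1 hold for all densities with $\|f^\circ\|\le R$, with no positivity condition.

**Proof.** The new observed density is $(1+p^\circ)/2\ge1/2$. Each $\Lambda_j$ with $j\ne0$ is multiplied by 4, so the oracle rate changes by a factor of at most 4. □

In the example of Theorem 6.1, discarding half of the data in this way improves the squared error from order at least $n^{-2/5}$ to order $n^{-1/2}$.

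### 6.2 The penalty constant

The threshold $\kappa=1$ is the analogue of the minimal penalty of Birgé and Massart (2007). We do not settle the boundary case.

**Proposition 6.1 (Inconsistency below the threshold).** Let $0<\kappa<1$, $G=G_n^\circ$ and $f^\circ=1$. Then $\mathbb E\,\Pi_\infty(\|f-f^\circ\|^2\le c)\to0$ for some $c>0$.

**Proof.** Here $p_*=1$, $\|\cdot\|_*=\|\cdot\|$ and $S=\nu_n$. Put $\delta=(1-\kappa)/4$, $\rho=16\sqrt G$ and $k=\lfloor(1-\kappa)G/8\rfloor$. The computation (7) gives $|S|_G^2/(2G)\to1$ and $|S|_k^2/(2k)\to1$ in probability. The following statements hold with probability tending to one.

Condition (a) holds as in Lemma 5.1, and hence so does (4). Let $\hat h$ correspond to a maximiser. Comparison with the vector representing $S$ on $H_G$ gives
$$L(\hat h)\ge(1-\delta)|S|_G^2/2-\kappa G\ge(1-\kappa)G/2.$$
In particular $\|\hat h\|\le\rho$. By (a),
$$L(\hat h)\le\frac{|S|_k^2}{2(1-\delta)}+|S|_G\|\hat h-T_k\hat h\|\le2k+2\sqrt G\,\|\hat h-T_k\hat h\|.$$
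Therefore $\|\hat h-T_k\hat h\|\ge(1-\kappa)\sqrt G/8$. By (2) and $V_{G+1}>n$, we conclude that $\|f-f^\circ\|^2\ge cG\Lambda_k/n\ge cV_G/n\ge c$. □

## Bibliography

Belitser, E. (2017). On coverage and local radial rates of credible sets. *Annals of Statistics*, 45. arXiv:1407.5232.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334.

Bunke, O. and Johannes, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39.

Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli*, 24. arXiv:1406.4406.

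Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Annals of Statistics*, 44.

Giordano, M. and Szabó, B. (2027). On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.

Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Johannes, J. and Loizeau, X. (2021). Data-driven aggregation in circular deconvolution. arXiv:2102.01037.

Johannes, J. and Schwarz, M. (2013). Adaptive circular deconvolution by model selection under unknown error distribution. *Bernoulli*, 19.

Johannes, J., Simoni, A. and Schenk, R. (2015). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.

Knapik, B. and Salomond, J.-B. (2018). A general approach to posterior contraction in nonparametric inverse problems. *Bernoulli*, 24.

Loizeau, X. (n.d.). *Oracle and minimax optimality of Bayesian and frequentist methods for linear statistical ill-posed inverse problems under L²-loss*. Dissertation draft, Universität Heidelberg.

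Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics*, 7.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Annals of Statistics*, 40.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23.
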